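\documentclass[]{article}

\title{Factorization of Kernel Mean Functions and its Applications to Sufficiency in Functional Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\maketitle

\begin{abstract}
This study identifies the statistics on a separable Hilbert space for which the Fisher--Neyman factorization theorem remains true when densities are replaced by Gaussian kernel mean functions. Our only assumption besides measurability is a tail condition, which is automatic when the factorization has no nuisance factor. The theorem holds at one bandwidth exactly when it holds at all of them, and exactly when the level sets of the statistic are, up to translation, those of a Laplacian algebra of polynomials. For samples of curves, every such statistic that does not depend on a choice of basis comes from a compact group of matrices. With ten or more curves, exactly four of these statistics are symmetric and retain the sample mean. Further ones exist precisely for samples of size $3$, $5$, $8$ and $9$.
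\end{abstract}

\section{Introduction}

Sufficient statistics are usually found by inspecting a density. In a dominated model, $T$ is sufficient if and only if the densities have the form $g_P(T(y))h(y)$ \citep{halmos}. Models for functional data are seldom dominated, since two Gaussian measures on an infinite-dimensional space are typically singular. Thus there is often no density to inspect.

\citet{hayati} proposed to use in its place the kernel mean function
\[
m_P(y)=\int_{\HH}e^{-\sigma\|y-a\|^2}P(da),
\]
which exists for every probability measure $P$ on a Hilbert space $\HH$. They observed that the kernel mean of a Gaussian sample depends on the curves only through the sample mean $\bar y$ and the sample covariance operator $\hat C$. From the injectivity of $P\mapsto m_P$ they concluded that $(\bar y,\hat C)$ is sufficient, and they suggested that kernel means can be used to recognize sufficient statistics.

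The conclusion about $(\bar y,\hat C)$ is correct, but injectivity does not explain it. Consider $\mathcal N(0,I)$ and $\mathcal N(0,C)$ on $\RR^3$, where $C$ is diagonal with three distinct positive entries. Both kernel means are functions of
\[
T(y)=\bigl(\|y\|^2,\ \ip{(I+2\sigma C)^{-1}y}{y}\bigr).
\]
The likelihood ratio also involves $\ip{C^{-1}y}{y}$. These three quadratic forms are independent linear functions of $(y_1^2,y_2^2,y_3^2)$, so $T$ is not sufficient. In finite dimensions one could recover the likelihood ratio by letting $\sigma\to\infty$. In infinite dimensions even the differentiation of Gaussian measures can fail \citep{preiss}.

We therefore ask: \emph{for which statistics does the factorization theorem hold for kernel means?}

Two lines of earlier work provide examples. The first concerns a compact group of isometries. Its maximal invariant is sufficient for the invariant laws \citep{eaton}, and averaging over the group is an orthogonal projection of the reproducing kernel Hilbert space \citep{elesedy}. The second is geometric. \citet{lytchak} showed that averaging over the closed leaves of a singular Riemannian foliation of a sphere preserves polynomials. Mendes and Radeschi \citep{mr1,mr2} then proved that partitions of a sphere into equidistant submanifolds correspond to \emph{Laplacian algebras} of polynomials; see \citep{lin} for compact homogeneous spaces. These geometric results are finite-dimensional, and they start from a partition already known to be smooth or algebraic. Kernel methods for sufficient dimension reduction \citep{fbj} concern a different matter, namely conditional independence from a response.

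We prove that Laplacian algebras, suitably extended to Hilbert spaces, give the whole answer. The statistic is only assumed to be measurable, a single bandwidth is used, and a nuisance factor $h$ is allowed. When $h$ is not constant we assume that the conditional laws have an exponential moment. The algebraic nature of the statistic and the form of $h$ are conclusions. To our knowledge this necessity is new even in finite dimensions.

Section \ref{sec:main} states the classification. Section \ref{sec:other} relates it to the Maximum Mean Discrepancy and to the one-sided form of the criterion. Section \ref{sec:appl} treats samples of curves, and Section \ref{sec:disc} discusses what remains open. The longer proofs are in the appendix.

\section{Factorization of kernel mean functions}\label{sec:main}

Let $\HH$ be a real separable Hilbert space of finite or infinite dimension. Let $k(x,y)=e^{-\sigma\|x-y\|^2}$, let $\mathcal H_k$ be its reproducing kernel Hilbert space (RKHS), and write $k_y=k(\cdot,y)$. For a finite signed measure $\rho$ and $f\in\mathcal H_k$ we have $\ip{f}{m_\rho}_{\mathcal H_k}=\int f\,d\rho$.

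The number $e^{\sigma\|y\|^2}m_P(y)$ is the Laplace transform of $e^{-\sigma\|a\|^2}P(da)$ at $2\sigma y$. This transform is finite everywhere, so $m_P$ determines $P$; see also \citep{wynne}. Moreover, a measure whose Laplace transform splits is a product measure. Hence, if $y=y'+y''$ according to an orthogonal decomposition $\HH=\KK\oplus\LL$, and $\eta$ is a law on $\LL$, then
\begin{equation}\label{eq:split}
m_P(y)=g(y')\,m_\eta(y'')\ \text{ for all }y
\quad\Longrightarrow\quad
P=P'\otimes\eta\ \text{ and }\ g=m_{P'} .
\end{equation}

A \emph{statistic} is a Borel map $T$ from $\HH$ into a standard Borel space. Its level sets are called \emph{fibres}, and $x\sim y$ means $T(x)=T(y)$. Two statistics are \emph{equivalent} if they have the same fibres. A function is \emph{basic} if it is constant on each fibre. By Lusin's separation theorem \citep{kechris}, a basic Borel function is a Borel function of $T$.

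A \emph{fibre system} is a family $\nu=(\nu_x)_{x\in\HH}$ of probability measures such that $\nu_x$ is carried by the fibre of $x$ and depends only on that fibre. If $x\mapsto\nu_x$ is measurable, put
\[
\mathscr P_\nu=\Bigl\{P:\ P=\int\nu_x\,P(dx)\Bigr\}.
\]
These are the laws under which $\nu$ is the conditional distribution of the observation given $T$. So $T$ is sufficient for $\mathscr P_\nu$, and every $\nu_x$ belongs to $\mathscr P_\nu$. We use the tail condition
\begin{equation}\label{eq:tail}
\text{for each $x$ there is $\varepsilon>0$ with}\quad\int e^{\varepsilon\|a\|}\nu_x(da)<\infty .
\end{equation}

For a fixed density $h$, the classical theorem says that the laws with density $g(T)h$ are those dominated by $h$ that share its conditional distribution given $T$. The following is the counterpart for kernel means.

\begin{defn}\label{def:kf}
A statistic $T$ \emph{admits a kernel factorization} at $\sigma$ if there are a function $h>0$ and a measurable fibre system $\nu$ satisfying \eqref{eq:tail} such that, for every probability measure $P$,
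\[
m_P(y)=g_P(T(y))\,h(y)\ \text{ for some $g_P$ and all $y$}
\quad\Longleftrightarrow\quad P\in\mathscr P_\nu .
\]
\end{defn}

The situation in \citep{hayati} is $h=1$, and there \eqref{eq:tail} is no restriction. Indeed, a kernel mean is positive and vanishes at infinity, so if it is basic then every fibre is bounded.

Below, a \emph{polynomial} on $\HH$ is a polynomial in finitely many continuous linear functionals, so its Laplacian $\Delta$ is well defined.

\begin{defn}\label{def:lap}
Let $A$ be a unital algebra of real polynomials on $\HH$. An orthogonal projection $S$ of finite rank is \emph{admissible} if $y\mapsto\|Sy\|^2$ belongs to $A$. We call $A$ a \emph{Laplacian algebra} if $\Delta A\subseteq A$ and every $p\in A$ satisfies $p=p\circ S$ for some admissible $S$.
\end{defn}

When $\dim\HH<\infty$ and the identity is admissible, this is the notion of \citep{mr1}. Our main result is the following theorem. It is proved in the appendix together with Theorem \ref{thm:struct}.

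\begin{thm}\label{thm:main}
For a statistic $T$ on $\HH$, the following are equivalent.
\begin{enumerate}
\item[(a)] For some $\sigma>0$ there are a function $h>0$ and a fibre system satisfying \eqref{eq:tail} such that $m_{\nu_x}/h$ is basic for every $x$.
\item[(b)] $T$ admits a kernel factorization at every $\sigma>0$.
\item[(c)] There are $c\in\HH$ and a Laplacian algebra $A$ such that
\[
T(y)=T(z)\quad\Longleftrightarrow\quad p(y-c)=p(z-c)\ \text{ for all }p\in A .
\]
\end{enumerate}
\end{thm}

A kernel factorization at a single $\sigma$ implies (a), so from now on the bandwidth need not be mentioned. The next theorem describes the fibres and all possible factors $h$.

\begin{thm}\label{thm:struct}
Let $T$ satisfy (c). Let $\KK$ be the closed span of the ranges of the admissible projections, and let $\LL=\KK^\perp$.
\begin{enumerate}
\item The fibre of $x$ is $F_x+\LL$, where $F_x\subset\KK$ is compact. The distance from $y$ to a given fibre depends only on $T(y)$.
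\item There is a unique law $\mu_x$ on $F_x$ whose kernel mean, restricted to $\KK$, is basic. It does not depend on $\sigma$, and its support is $F_x$.
\item The pairs $(\nu,h)$ in Definition \ref{def:kf} are exactly
\[
\nu_x=\mu_x\otimes\eta,\qquad h(y)=u(y)\,m_\eta(y''),
\]
where $\eta$ is a law on $\LL$ with an exponential moment and $u>0$ is basic. In particular, $h$ can be constant if and only if $\LL=\{0\}$.
\end{enumerate}
\end{thm}

Thus the nuisance factor can only account for an independent component orthogonal to everything that $T$ depends on. In finite dimensions, Laplacian algebras containing $\|y\|^2$ correspond bijectively to partitions into equidistant smooth submanifolds, possibly disconnected, one of which is $\{0\}$ \citep[Theorem A]{mr1}, \citep{mr2}. Consequently the fibres of $T$ are then smooth.

Not all of these statistics come from groups. Let $B_0,\dots,B_r$ be symmetric $2l\times2l$ matrices with $B_iB_j+B_jB_i=2\delta_{ij}I$, and let $p_i(y)=\ip{B_iy}{y}$. Since $\ip{\nabla p_i}{\nabla p_j}=4\delta_{ij}\|y\|^2$, the algebra generated by $\|y\|^2,p_0,\dots,p_r$ is Laplacian. For $l>r+1$ and $r\geq5$, its fibres are not the orbits of a group of isometries \citep[Theorem A]{radeschi}.

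\section{Two Other Forms of the Criterion}\label{sec:other}

\subsection{Conditional Resampling and Maximum Mean Discrepancy}

Given a measurable fibre system, one may keep $T(x)$ and redraw the observation from $\nu_x$. This replaces a measure $\rho$ by $\rho^\nu=\int\nu_x\,\rho(dx)$. Such a step never increases total variation. For the norm that defines the Maximum Mean Discrepancy (MMD), the same property singles out the statistics found above.

\begin{cor}
The inequality $\|m_{\rho^\nu}\|_{\mathcal H_k}\leq\|m_\rho\|_{\mathcal H_k}$ holds for all finite signed measures $\rho$ if and only if $T$ satisfies (c) with $\LL=\{0\}$ and $\nu_x=\mu_x$ for all $x$.
\end{cor}

\begin{proof}
If the inequality holds, then $m_\rho\mapsto m_{\rho^\nu}$ extends to an idempotent contraction of $\mathcal H_k$. Such an operator is self-adjoint, so $m_{\nu_x}(y)=m_{\nu_y}(x)$, and this is basic in $y$. Hence (a) holds with $h=1$. The fibres are bounded, so $\LL=\{0\}$, and $\nu_x=\mu_x$ by Theorem \ref{thm:struct}. Conversely, formula \eqref{eq:proj} of the appendix, with $h=1$, shows that $m_\rho\mapsto m_{\rho^\mu}$ is an orthogonal projection.
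\end{proof}

\subsection{The One-Sided Criterion for Polynomial Statistics}

Definition \ref{def:kf} asks for an equivalence, whereas the argument of \citep{hayati} only passes from the kernel mean to sufficiency. For statistics like the one in the introduction, this weaker requirement already leads to the same class, up to null sets. The proof is in the appendix.

\begin{prop}\label{prop:oneway}
Fix $\sigma>0$ and let $T(y)=(\|y\|^2,p_1(y),\dots,p_r(y))$ be a polynomial statistic on $\RR^d$. Let $\tilde A$ be the algebra of polynomials that agree Lebesgue almost everywhere with a Borel function of $T$. Then $T$ is sufficient for every family of absolutely continuous laws with basic kernel means if and only if $\tilde A$ is a Laplacian algebra.
\end{prop}

\section{Applications}\label{sec:appl}

In this section $\dim\HH=\infty$, and the observation is a sample of curves $y=(y_1,\dots,y_n)\in\HH^n$. The Gaussian product-kernel of \citep{hayati} is the Gaussian kernel of $\HH^n$, so the preceding results apply. An operator $B$ on $\HH$ acts by $(By)_i=By_i$, and an $n\times n$ matrix $g$ acts by $(gy)_i=\sum_jg_{ij}y_j$. These two actions commute.

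\subsection{Basis-Free Statistics in Functional Response Models}

Call $T$ \emph{basis-free} if $y\sim z$ implies $Uy\sim Uz$ for every orthogonal operator $U$ on $\HH$. Sample moments and least squares estimators are basis-free. Under this condition, the examples that do not come from groups disappear.

\begin{thm}\label{thm:curves}
A basis-free statistic $T$ on $\HH^n$ admits a kernel factorization if and only if there are an orthogonal projection $R$ of $\RR^n$ and a compact group $G$ of orthogonal maps of its range such that
\[
T(y)=T(z)\quad\Longleftrightarrow\quad Rz=gRy\ \text{ for some }g\in G .
\]
The factor $h$ can be constant if and only if $R=I$.
\end{thm}

The three models of \citep{hayati} fit this description. In function-on-scalar regression with design matrix $X$ and known covariance, the least squares fit corresponds to the hat matrix $R$ and the trivial group, and $\eta$ is the law of the residuals. With unknown covariance, the fit together with the residual covariance operator corresponds to $R=I$ and the group of orthogonal matrices fixing the columns of $X$. One-way ANOVA is a special case. When each population has its own covariance operator, $G$ is a product of such groups.

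Infinite dimension is essential. For vectors in $\RR^d$, the statistic $(\bar y,\tr\hat C)$ is the maximal invariant of a compact group of isometries, so it admits a kernel factorization. For $n\geq2$ curves it does not, because its fibres are bounded and in general not compact.

\subsection{Symmetric Statistics}

For a single population it is natural to ask that $T$ be \emph{symmetric}, that is, unchanged when the curves are permuted. The example of \citep{hayati} then has very few companions.

\begin{cor}\label{cor:four}
Let $n\geq3$ and $n\notin\{3,5,8,9\}$. A symmetric basis-free statistic that determines $\bar y$ admits a kernel factorization if and only if it is equivalent to one of the following:
\begin{enumerate}
\item the sample mean $\bar y$;
\item the pair $(\bar y,\hat C)$;
\item the unordered sample;
\item the unordered sample up to the simultaneous reflection $y_i\mapsto2\bar y-y_i$.
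\end{enumerate}
For the excluded sizes, the list is completed by the maximal invariants of the following groups, acting on the contrasts and containing the permutations: the dihedral groups of order $6j$, $j\geq3$, for $n=3$, and the reflection groups of types $H_4$, $E_7$ and $E_8$ for $n=5$, $8$ and $9$ respectively.
\end{cor}

\begin{proof}
Let $R$ and $G$ be as in Theorem \ref{thm:curves}, and let $\mathbf 1=(1,\dots,1)^T$. Since $T$ determines $\bar y$, the range of $R$ contains $\mathbf 1$ and $G$ fixes $\mathbf 1$. By symmetry the range is invariant under the symmetric group $\mathfrak S_n$, so it is $\RR\mathbf 1$ or $\RR^n$. The first case gives $\bar y$. In the second, $\mathfrak S_n\subseteq G\subseteq O(\mathbf 1^\perp)$.

Let $G_0$ be the closed subgroup generated by the reflections in $G$. It is normal in $G$. It contains $\mathfrak S_n$, so it acts irreducibly on $\mathbf 1^\perp$. An infinite closed irreducible group generated by reflections is the full orthogonal group \citep{ep}. In that case the orbits are the fibres of $(\bar y,\hat C)$.

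Otherwise $G_0$ is a finite irreducible reflection group of rank $n-1$ with a reflection subgroup of type $A_{n-1}$. By the classification of reflection subgroups \citep{dpr}, such groups are exactly those of types $A_{n-1}$, $I_2(3j)$, $B_3$, $H_4$, $E_7$ and $E_8$. The group $G$ permutes the chambers of $G_0$, so $G/G_0$ embeds in the automorphism group of the Coxeter diagram. For type $A_{n-1}$ this leaves $G=\mathfrak S_n$ or $G=\pm\mathfrak S_n$, which are items 3 and 4. For types $B_3$, $H_4$, $E_7$ and $E_8$ it gives $G=G_0$, and the group of type $B_3$ is $\pm\mathfrak S_4$. For $n=3$, a finite subgroup of $O(2)$ containing $\mathfrak S_3$ is dihedral of order $6j$, and $j=1,2$ give items 3 and 4.

Conversely, all the listed statistics have the form required in Theorem \ref{thm:curves}.
\end{proof}

\section{Conclusions and Discussion}\label{sec:disc}

We have determined when a Gaussian kernel mean function can replace a density in the factorization theorem. For the statistics of Theorem \ref{thm:main}, inspecting the kernel means at one bandwidth proves sufficiency, with no dominating measure and no Gaussian assumption on the model, provided that the nuisance factor has the form given in Theorem \ref{thm:struct}. This justifies the deduction made in \citep{hayati}. Corollary \ref{cor:four} shows how little room there is to extend it: for ten or more curves, $\bar y$ and $(\bar y,\hat C)$ are the only statistics on that list with infinite fibres.

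Two questions are left open. We do not know whether \eqref{eq:tail} can be dropped when $h$ is not constant. It is not needed in Lemma \ref{lem:type}, but it is used afterwards to pass from characteristic functions to moments. Also, Proposition \ref{prop:oneway} covers only polynomial statistics in finite dimensions. For a general statistic the one-sided criterion may hold vacuously, because no kernel mean need be basic.

\appendix
\section{Appendix}

We use standard facts about the Fock space $\mathcal F$, the RKHS of $e^{\ip xy}$ \citep{bargmann,janson}. It is the orthogonal sum of the spaces $\mathcal F_\ell$, where $\mathcal F_\ell$ is the closed span of the functions $\ip e\cdot^\ell$ and has reproducing kernel $\ip xy^\ell/\ell!$. If $f=\sum_\ell f_\ell$, then $f(sy)=\sum_\ell s^\ell f_\ell(y)$. For a symmetric trace-class operator $Q$ put
\[
q_Q(y)=\ip{Qy}y,\qquad \Delta_Qf=\tr(Q\nabla^2f),\qquad D_Qf(y)=\ip{Qy}{\nabla f(y)} .
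\]
Multiplication by $q_Q$ is bounded from $\mathcal F_\ell$ to $\mathcal F_{\ell+2}$, and its adjoint is $\Delta_Q$.

\subsection{Proof of Theorem \ref{thm:main}: necessity}\label{app:nec}

Since $\nu_x\in\mathscr P_\nu$, (b) implies (a). We now assume (a) and prove (c). Condition (c) is unaffected by rescaling $\HH$, so we take $2\sigma=1$. We may multiply $h$ by a positive basic function, and so assume that $h$ is one of the $m_{\nu_x}$. It is then bounded and continuous. Define
\[
\pi_y(da)=\frac{h(a)\,\nu_y(da)}{\int h\,d\nu_y}.
\]
This is again a fibre system satisfying \eqref{eq:tail}. In particular, $\pi_y=\pi_z$ if and only if $y\sim z$.

Let $\Pi$ be the orthogonal projection of $\mathcal H_k$ onto the closed subspace of those $f$ for which $f/h$ is basic. This subspace contains $m_{\nu_y}$, so $\int\Pi f\,d\nu_y=\int f\,d\nu_y$ for all $f\in\mathcal H_k$. As $\Pi f/h$ is constant on the fibre of $y$, we obtain
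\begin{equation}\label{eq:proj}
\Pi f(y)=h(y)\int\frac fh\,d\pi_y,\qquad
\Pi k_y=\frac{h(y)}{\int h\,d\nu_y}\,m_{\nu_y}.
\end{equation}

We need three lemmas. The first is the main step: it obtains analytic regularity from the fact that $\Pi k_y$ is the kernel mean of a positive measure. Its proof uses a Gaussian Fourier representation of $k$, as in \citep{hayati}, and the interpolation method of \citet{stein}.

\begin{lem}\label{lem:type}
Let $e,v$ be unit vectors, $y\in\HH$ and $\tau>0$. The function
\[
\chi(s)=\int e^{i\tau\ip ea}\,\pi_{y+sv}(da),\qquad s\in\RR,
\]
extends to an entire function of exponential type at most $17\tau$.
\end{lem}

\begin{proof}
Let $W$ be an isonormal Gaussian process over $\HH$, on a probability space $(\Omega,\PP)$ whose $\sigma$-field it generates, and put $Z=W(e)$. For real $u$,
\begin{equation}\label{eq:cm}
\EE\bigl[e^{iW(a)}e^{-iW(b)}e^{uZ-u^2/2}\bigr]=e^{iu\ip e{a-b}}\,k(a,b).
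\end{equation}
This identity has three consequences. First, taking $u=0$, the map $k_a\mapsto e^{iW(a)}$ identifies the complexification of $\mathcal H_k$ with $L^2(\PP)$. We regard $\Pi$ and all kernel means as living there. Second, taking $u=\tau$, the rule
\[
Je^{iW(a)}=e^{i\tau\ip ea}e^{iW(a)}
\]
extends to an isometry $J$ from $L^2(e^{\tau Z-\tau^2/2}\PP)$ to $L^2(\PP)$. Third, if $\rho$ is a finite positive measure, then integrating \eqref{eq:cm} against $\rho\otimes\rho$ gives $\EE[|m_\rho|^2e^{uZ}]\leq e^{u^2/2}\|m_\rho\|^2$. Averaging over $u\sim\mathcal N(0,1/2)$ yields
\begin{equation}\label{eq:real}
\EE\bigl[|m_\rho|^2e^{Z^2/4}\bigr]\leq\sqrt2\,\|m_\rho\|^2 .
\end{equation}

For complex $s$, with $t=\operatorname{Im}s$, define
\[
\Phi(s)=\Pi\,e^{iW(y)+isW(v)} .
\]
This is an entire $L^2(\PP)$-valued function with $\|\Phi(s)\|\leq e^{t^2}$. For real $s$ it is the kernel mean of a nonzero positive measure, by \eqref{eq:proj}, so \eqref{eq:real} applies to it. Fix $t\neq0$ and $N>0$, and consider
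\[
\zeta\longmapsto\exp\Bigl\{\Bigl(1+\frac{i\zeta}{2t}\Bigr)\frac{\min(Z^2,N)}8\Bigr\}\,\Phi(\zeta)
\]
on the strip between the lines $\operatorname{Im}\zeta=0$ and $\operatorname{Im}\zeta=2t$. It is bounded and holomorphic. Its norm is at most $2^{1/4}$ on the first line and at most $e^{4t^2}$ on the second. Applying the three lines theorem on the middle line and letting $N\to\infty$, we get
\begin{equation}\label{eq:complex}
\EE\bigl[|\Phi(s)|^2e^{Z^2/8}\bigr]\leq2e^{4t^2},\qquad s\in\mathbb C .
\end{equation}
Thus $\Phi$ is locally bounded, and hence entire, with values in $L^2(e^{Z^2/8}\PP)$. Since $J$ is bounded on that space, $\Psi=\Pi J\Phi$ is entire.

Let $s$ be real and $z=y+sv$. By \eqref{eq:proj}, $\Pi k_a=(h(a)/h(z))\Phi(s)$ whenever $a\sim z$. Therefore
\[
\Psi(s)=\frac{h(z)}{\int h\,d\nu_z}\int e^{i\tau\ip ea}\,\Pi k_a\,\nu_z(da)=\chi(s)\Phi(s).
\]
It follows that $\chi=\ip{\Psi}{\Phi(0)}/\ip{\Phi}{\Phi(0)}$ extends meromorphically to $\mathbb C$, and that $\Psi=\chi\Phi$ there.

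Where $\Phi(s)\neq0$, put
\[
\kappa(s)=\frac{2e^{4t^2}}{\|\Phi(s)\|^2}\geq1,\qquad \beta=16\tau+4\sqrt{\log\kappa(s)} .
\]
Considering $Z\leq\beta$ and $Z>\beta$ separately shows that $e^{\tau Z}\leq e^{\tau\beta}+e^{-\beta^2/16}e^{Z^2/8}$. By \eqref{eq:complex},
\[
|\chi(s)|^2\leq\frac{\EE[|\Phi(s)|^2e^{\tau Z}]}{\|\Phi(s)\|^2}
\leq e^{\tau\beta}+\kappa(s)e^{-\beta^2/16}\leq2e^{\tau\beta},
\]
and hence
\begin{equation}\label{eq:logchi}
\log^+|\chi(s)|\leq1+8\tau^2+2\tau\sqrt{\log\kappa(s)} .
\end{equation}
Near a zero $s_0$ of $\Phi$, the right side is $O\bigl(\sqrt{\log(1/|s-s_0|)}\bigr)$. This excludes a pole, so $\chi$ is entire.

The function $\log\|\Phi\|$ is subharmonic and $\Phi(0)\neq0$. Therefore the mean of $\log\kappa$ over the circle $|s|=r$ is at most $2r^2+O(1)$. By \eqref{eq:logchi} and the concavity of the square root, the mean of $\log^+|\chi|$ over this circle is at most $2\sqrt2\,\tau r+O(1)$. For $r=2|s|$, the Poisson kernel at $s$ is at most $3$. Thus $\log|\chi(s)|\leq12\sqrt2\,\tau|s|+O(1)$, and $12\sqrt2<17$.
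\end{proof}

\begin{lem}\label{lem:mom}
For a unit vector $e$ and $\ell\geq1$, let $M_{e,\ell}(y)=\int\ip ea^\ell\pi_y(da)$. Then $M_{e,\ell}$ is a polynomial of degree at most $\ell$ on every line, and it is bounded on every ball. For even $\ell$ it is lower semicontinuous.
\end{lem}

\begin{proof}
Put $M^\tau(y)=\int(\tau^{-1}\sin(\tau\ip ea))^\ell\,\pi_y(da)$. By dominated convergence, $M^\tau\to M_{e,\ell}$ pointwise as $\tau\to0$. On each line with unit speed, $M^\tau$ is bounded by $\tau^{-\ell}$ and has exponential type at most $17\ell\tau$, by Lemma \ref{lem:type}. Bernstein's inequality \citep[Chapter 11]{boas} bounds its $j$th derivative by $(17\ell\tau)^j\tau^{-\ell}$.

For $j=\ell+1$ this bound tends to zero. So all divided differences of $M_{e,\ell}$ of order $\ell+1$ along a line vanish, which proves the first claim. For $j=1$ it shows that $M^\tau$ is Lipschitz on $\HH$. If $\ell$ is even, then $M_{e,\ell}=\sup_\tau M^\tau$ is nonnegative, finite and lower semicontinuous. By Baire's theorem it is bounded on some ball. Lagrange interpolation along lines through the centre of that ball shows that it is bounded on every ball. For odd $\ell$, use $M_{e,\ell}^2\leq M_{e,2\ell}$.
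\end{proof}

The next lemma finds a flat fibre by minimizing a convex basic function. The idea is borrowed from the soul construction of \citet{cg}.

\begin{lem}\label{lem:flat}
There are $c\in\HH$ and a closed subspace $\LL$ such that $c+\LL$ is a fibre and every fibre is invariant under translation by $\LL$.
\end{lem}

\begin{proof}
Let $M(y)=\int\|a\|^2\pi_y(da)=\sum_jM_{e_j,2}(y)$, where $(e_j)$ is an orthonormal basis. This function is finite, basic and lower semicontinuous. On each line it is a nonnegative polynomial of degree at most two, so it is convex. Moreover, the fibre of $y$ contains a point of squared norm at most $M(y)$.

We claim that a line on which $M$ is bounded lies in one fibre. Indeed, all fibres meeting such a line meet one fixed ball. Each $M_{e,\ell}$ is basic and bounded on that ball, so it is bounded on the line, and therefore constant on it. By \eqref{eq:tail}, these moments determine the one-dimensional marginals of $\pi_y$, and hence $\pi_y$. So $\pi_y$ is constant along the line, as claimed.

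The sets $\{y:M(y)\leq\inf M+1/j,\ \|y\|^2\leq\inf M+1\}$ are nonempty, closed, bounded, convex and decreasing in $j$. By weak compactness, $M$ attains its minimum. The set of minimizers is closed, and it contains the line through any two of its points, since $M$ is quadratic on that line. So it is a closed affine subspace $c+\LL$. For $v\in\LL$ and $y\in\HH$,
\[
M(y+sv)\leq\tfrac12M(2y-c)+\tfrac12M(c+2sv),
\]
and the right side does not depend on $s$. By the claim, $y+v\sim y$. Finally, $c+\LL$ is a union of fibres because $M$ is basic, so it is a single fibre.
\end{proof}

\begin{proof}[Proof that (a) implies (c)]
Translate so that $c=0$. Put $\KK=\LL^\perp$ and $\eta=\nu_0$, which is carried by $\LL$. Then $m_\eta(y)=e^{-\|y'\|^2/2}m_\eta(y'')$. The ratio $m_{\nu_x}/m_\eta$ is basic, so it depends only on $y'$. By \eqref{eq:split},
\begin{equation}\label{eq:product}
\nu_x=\nu_x'\otimes\eta,\qquad\text{where }e^{\|y\|^2/2}\,m_{\nu_x'}(y)\text{ is basic on }\KK .
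\end{equation}
Thus the restriction of $T$ to $\KK$ satisfies (a), and it suffices to prove (c) for this restriction. We may therefore assume that $\HH=\KK$, that $\{0\}$ is a fibre, and that $h(y)=e^{-\|y\|^2/2}$.

Division by $h$ is a unitary map of $\mathcal H_k$ onto $\mathcal F$. By \eqref{eq:proj}, it turns $\Pi$ into
\[
\mathcal Ef(y)=\int f\,d\pi_y ,
\]
the orthogonal projection onto the basic elements of $\mathcal F$. By Lemma \ref{lem:mom}, $\mathcal E$ preserves $\mathcal F_0\oplus\dots\oplus\mathcal F_\ell$ for every $\ell$. Being self-adjoint, it preserves each $\mathcal F_\ell$. If $q_Q$ is basic, then $\mathcal E$ commutes with multiplication by $q_Q$, and so also with its adjoint $\Delta_Q$.

We next construct a basic positive definite quadratic form. The function
\[
L_x(y)=\int e^{\ip ay}\pi_x(da)=\bigl(\mathcal Ee^{\ip\cdot y}\bigr)(x)
\]
is symmetric in $x$ and $y$, because $\mathcal E$ is self-adjoint. So $L_x$ is a basic element of $\mathcal F$. Its component in $\mathcal F_2$ is then basic as well, and equals $\frac12q_{C_x}$ with $C_x=\int a\otimes a\,\pi_x(da)$. If $C_xy=0$ for all $x$, then $L_y(x)=L_x(y)=1$ for all $x$. This gives $\pi_y=\delta_0$, and hence $y=0$. By separability, countably many of the $C_x$ already have trivial common kernel. Summing them with small positive weights gives a positive, injective, trace-class operator $Q$ such that $q_Q$ is basic.

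For $j\geq1$,
\[
\Delta_Q(q_Q\,q_{Q^j})=2\tr(Q^2)\,q_{Q^j}+2\tr(Q^{j+1})\,q_Q+8\,q_{Q^{j+2}} .
\]
By induction, $q_{Q^j}$ is basic for all odd $j$. Let $P_\alpha$ be the eigenprojection of $Q$ for the eigenvalue $\alpha>0$. The numbers $q_{Q^{2i+1}}(y)$, $i\geq0$, are the moments of the compactly supported measure $\sum_\alpha\alpha\|P_\alpha y\|^2\delta_{\alpha^2}$. Hence every $\|P_\alpha y\|^2$ is basic. Summing the $P_\alpha$, we obtain finite-rank projections $S_j\uparrow I$ such that $q_{S_j}$ is basic. In particular, $\|y\|$ is basic.

Let $A$ consist of the basic polynomials $p$ with $p=p\circ S_j$ for some $j$. For such a $p$, the polynomial $\Delta p=\Delta_{S_j}p$ is basic. So $A$ is a Laplacian algebra.

It remains to show that $A$ separates the fibres. For $S=S_j$ and $f\in\mathcal F_\ell$,
\[
\Delta_S(q_Sf)-q_S\Delta_Sf=2\tr(S)f+4D_Sf .
\]
Hence $\mathcal E$ commutes with $D_S$. An element $f$ of $\mathcal F_\ell$ satisfies $f=f\circ S$ exactly when $D_Sf=\ell f$. Consequently $\mathcal Ef\in A$ for every polynomial $f$ with $f=f\circ S$. If all elements of $A$ agree at $y$ and $z$, then the images of $\pi_y$ and $\pi_z$ under each $S_j$ have the same moments. They have bounded support, so they coincide. Therefore $\pi_y=\pi_z$, and $y\sim z$.
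\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: sufficiency, and of Theorem \ref{thm:struct}}

We need two finite-dimensional lemmas. The operator $\mathcal R$ in the second is the Reynolds operator of \citep{mr1}; we include a proof of the properties that we use.

\begin{lem}\label{lem:dense}
Let $A$ be a unital algebra of polynomials on $\RR^d$ containing $\|y\|^2$, and let $\gamma=\mathcal N(0,\theta I)$ with $\theta>0$. The closure of $A$ in $L^2(\gamma)$ consists of all elements that are measurable for the $\sigma$-field generated by $A$.
\end{lem}

\begin{proof}
Let $g$ be such an element, orthogonal to $A$, and let $p\in A$. The function $\zeta\mapsto\int gp\,e^{-\zeta\|y\|^2}d\gamma$ is holomorphic on a half-plane $\operatorname{Re}\zeta>-\delta$. All its derivatives vanish at $0$, so it is zero. Thus $g$ is orthogonal to the constants and to the bounded functions $p\,e^{-\zeta\|y\|^2}$, $\zeta>0$. These are closed under multiplication and generate the same $\sigma$-field as $A$. The monotone class theorem gives $g=0$.
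\end{proof}

\begin{lem}\label{lem:finite}
Let $A$ be a Laplacian algebra on $\RR^d$ containing $\|y\|^2$. For every $x$ there is a law $\mu_x$ such that each $p\in A$ equals $p(x)$ on its support, and such that $y\mapsto\int\ip ay^\ell\mu_x(da)$ belongs to $A$ for all $\ell$.
\end{lem}

\begin{proof}
The identity
\begin{equation}\label{eq:carre}
2\ip{\nabla p}{\nabla q}=\Delta(pq)-p\Delta q-q\Delta p,
\end{equation}
with $q=\|y\|^2$, shows that $D_IA\subseteq A$. So $A$ is graded. Let $\mathcal R$ be the projection of the polynomials onto $A$ that is orthogonal in $\mathcal F$, defined degree by degree. Since $A$ is invariant under $\Delta$ and under its adjoint, multiplication by $\|y\|^2$, the operator $e^{-\Delta/2}$ maps both $A$ and $\ker\mathcal R$ onto themselves. This operator sends monomials to Hermite polynomials, and it is an isometry from $\mathcal F$ to $L^2(\mathcal N(0,I))$. So $A$ and $\ker\mathcal R$ are also orthogonal in the latter space.

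By Lemma \ref{lem:dense}, $\mathcal R$ is a conditional expectation. Hence $f\geq0$ implies $\mathcal Rf\geq0$ almost everywhere, and then everywhere by continuity. By the Riesz--Haviland theorem, a linear functional that is nonnegative on nonnegative polynomials is given by a measure. So $\mathcal Rf(x)=\int f\,d\mu_x$ for some law $\mu_x$. Taking $f=(p-p(x))^2\in A$ proves the first claim. The second holds because $(\mathcal R\ip\cdot y^\ell)(x)$ is symmetric in $x$ and $y$.
\end{proof}

\begin{proof}[Proof that (c) implies (b), and of Theorem \ref{thm:struct}]
Translate so that $c=0$. If $S$ and $S'$ are admissible, then $q_S+q_{S'}$ factors through an admissible projection, whose range contains both ranges. By separability there are admissible $S_j$ increasing to the projection onto $\KK$.

If $p\in A$ and $S$ is admissible, then $p\circ S\in A$. To see this, choose an admissible $S'\geq S$ with $p=p\circ S'$. By \eqref{eq:carre}, the diagonalizable operator $D_{S'}-D_S$ preserves $A$, and $p\circ S$ is the component of $p$ with eigenvalue zero.

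Suppose first that $\LL=\{0\}$. Then $\|y\|$ and all $\|y-S_iy\|$ are basic. The fibre of $x$ is therefore a closed subset of the compact set
\[
\bigl\{a:\ \|a\|\leq\|x\|,\ \ \|a-S_ia\|\leq\|x-S_ix\|\text{ for all }i\bigr\}.
\]
Apply Lemma \ref{lem:finite} on the range of $S_j$, to the algebra $\{p\in A:p=p\circ S_j\}$ and the point $S_jx$. The resulting laws $\mu^j$ are carried by the same compact set. Let $\mu_x$ be a weak limit point. Each $p\in A$ equals $p(S_jx)$ on the support of $\mu^j$, so it equals $p(x)$ on the support of $\mu_x$. Thus $\mu_x$ is carried by the fibre of $x$. Also,
\[
m_{\mu^j}(y)=e^{-\sigma\|y\|^2-\sigma\|S_jx\|^2}\sum_{\ell\geq0}\frac{(2\sigma)^\ell}{\ell!}\int\ip a{S_jy}^\ell\mu^j(da)
\]
is basic. So $m_{\mu_x}$ is basic for every $\sigma$.

If two laws $P_1,P_2$ have basic kernel means and give $T$ the same distribution, then
\begin{equation}\label{eq:energy}
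\|m_{P_1}-m_{P_2}\|_{\mathcal H_k}^2=\int(m_{P_1}-m_{P_2})\,d(P_1-P_2)=0,
\end{equation}
and so $P_1=P_2$. This proves the uniqueness of $\mu_x$, which therefore depends only on the fibre. Furthermore,
\begin{equation}\label{eq:symm}
m_{\mu_x}(y)=\iint k\,d\mu_x\,d\mu_y=m_{\mu_y}(x)
\end{equation}
is continuous in $x$. Evaluating $m_P$ on a countable dense set defines a continuous injection on the Polish space of laws, and its inverse is Borel by the Lusin--Souslin theorem \citep{kechris}. Hence $x\mapsto\mu_x$ is measurable.

Every law in $\mathscr P_\mu$ has a basic kernel mean. Conversely, if $m_P$ is basic, then \eqref{eq:energy} applied to $P$ and $\int\mu_xP(dx)$ shows that $P\in\mathscr P_\mu$. This is (b) with $h=1$.

Since $m_{\mu_x}$ is basic for all $\sigma$, the distribution of $\|a-y\|$ under $\mu_x(da)$ depends only on $T(y)$. So does the distance from $y$ to the support of $\mu_x$. This distance vanishes at some point of $F_x$, and hence on all of $F_x$. So the support is $F_x$, and items 1 and 2 of Theorem \ref{thm:struct} follow.

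For general $\LL$, the fibres are invariant under $\LL$, and we apply the above on $\KK$. This gives items 1 and 2. Let $(\nu,h)$ be as in item 3. By \eqref{eq:split}, $m_P/h$ is basic if and only if $P=P'\otimes\eta$ with $m_{P'}$ basic on $\KK$. This holds if and only if $P\in\mathscr P_\nu$, which proves (b).

Finally, let $(\nu,h)$ be any pair as in Definition \ref{def:kf}. By item 1, $\LL$ is the set of directions of lines contained in fibres, so it is determined by $T$. It therefore agrees with the subspace found in Section \ref{app:nec}. There we showed that, after a translation, \eqref{eq:product} holds and the norm on $\KK$ is basic. So $m_{\nu'_x}$ is basic on $\KK$, and $\nu_x'=\mu_x$ by uniqueness. As $m_{\nu_x}/h$ is basic, $h$ has the stated form.
\end{proof}

\subsection{Proof of Proposition \ref{prop:oneway}}

\begin{proof}
The algebra $\tilde A$ contains the components of $T$, and it generates the same $\sigma$-field as $T$ up to Lebesgue null sets. If $\tilde A$ is Laplacian, then Theorems \ref{thm:main} and \ref{thm:struct}, with $h=1$, show that this $\sigma$-field is sufficient for the laws in question.

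For the converse, rescale so that $2\sigma=1$. Let $\gamma_\theta=\mathcal N(0,\theta I)$ and $\lambda=\theta/(1+\theta)$. Completing the square gives, for every polynomial $f$,
\[
m_{f\gamma_\theta}(y)=m_{\gamma_\theta}(y)\,(e^{\lambda\Delta/2}f)(\lambda y).
\]
Let $p$ be a polynomial in the components of $T$, and put $f_\lambda=e^{-\lambda\Delta/2}[p(\cdot/\lambda)]$. Then $m_{f_\lambda\gamma_\theta}=p\,m_{\gamma_\theta}$ is basic. For large $N$, the measure $f_\lambda\gamma_\theta+N\gamma_{2\theta}$ is positive. Its normalization and $\gamma_{2\theta}$ have basic kernel means, so by assumption their likelihood ratio is almost everywhere a function of $T$. Hence $f_\lambda\in\tilde A$ for $0<\lambda<1$.

Since $f_\lambda$ is a Laurent polynomial in $\lambda$, it lies in $\tilde A$ for every real $\lambda\neq0$. For $\lambda=-2$ it equals
\[
\Gamma p(y)=\EE\,p\bigl(-y/2+\xi/\sqrt2\bigr),\qquad \xi\sim\mathcal N(0,I).
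\]
The Mehler operator $\Gamma$ is bounded on $L^2(\gamma_{2/3})$ and acts as $(-1/2)^\ell$ on the Hermite polynomials of degree $\ell$ for that measure. By Lemma \ref{lem:dense} it preserves the square-integrable functions of $T$, and hence it preserves $\tilde A$. Its eigenvalues are distinct, so $\tilde A$ contains the Hermite components of its elements. Thus $\tilde A$ is invariant under the Ornstein--Uhlenbeck operator $\mathcal L=\frac23\Delta-D_I$. With $q=\|y\|^2$ we have
\[
\mathcal L(qf)-q\,\mathcal Lf-f\,\mathcal Lq=\tfrac83D_If .
\]
So $\tilde A$ is invariant under $D_I$, and therefore under $\Delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:curves}}

\begin{proof}
Given $R$ and $G$, let $\nu_x$ be the law of $gRx$, where $g$ has the Haar distribution on $G$. Then (a) holds with $h(y)=e^{-\sigma\|y-Ry\|^2}$.

Conversely, let $T$ be basis-free and admit a kernel factorization. The space $\LL$ of directions of lines contained in fibres is invariant under every orthogonal operator $U$ on $\HH$. So the projection onto $\KK$ is an $n\times n$ array of operators that commute with every $U$. These operators are scalars, so the projection is a matrix $R$. The claim about $h$ now follows from Theorem \ref{thm:struct}. Identify $\KK$ with $\HH^r$, where $r$ is the rank of $R$, and restrict $T$ to it. The fibres $F_y$ are then compact, and $UF_y=F_{Uy}$.

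Let $V\subset\HH$ be a finite-dimensional subspace and $y\in V^r$. The compact set $F_y$ is invariant under every $U$ that fixes $V$ pointwise. Since $V^\perp$ is infinite-dimensional, this forces $F_y\subset V^r$. In particular $F_0=\{0\}$. So $m_{\delta_0}$ is basic, and hence so is the norm.

Put $L_x(y)=\int e^{\ip ay}\mu_x(da)$. For $t>0$, formula \eqref{eq:symm} with $\sigma=t/2$ gives $L_x(ty)=L_y(tx)$. Hence
\[
L_{ty}(x)=L_x(ty)=L_y(tx),
\]
so $\mu_{ty}$ is the image of $\mu_y$ under multiplication by $t$. Next, let $S$ be the orthogonal projection onto $V$. For $x\in V^r$ the law $\mu_x$ is carried by $V^r$, and so
\[
L_{Sy}(x)=L_x(Sy)=L_x(y)=L_y(x).
\]
Thus $\mu_{Sy}$ is the image of $\mu_y$ under $S$. Taking supports, we conclude that $BF_y=F_{By}$ for every operator of the form $B=tSU$.

Fix an orthonormal system $e=(e_1,\dots,e_r)$. The components of every element of $F_e$ lie in its span. So $F_e=\{ge:g\in G\}$ for a compact set $G$ of $r\times r$ matrices.

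Every $y\in\HH^r$ equals $Be$ for some $B$ as above. Indeed, let $V$ be the span of $y_1,\dots,y_r$, and take $t$ so large that the matrix $(\delta_{ij}-t^{-2}\ip{y_i}{y_j})$ is positive definite. Choose $w_1,\dots,w_r\in V^\perp$ with this Gram matrix. The vectors $y_i/t+w_i$ are orthonormal, so they equal $Ue_i$ for some $U$, and then $tSUe=y$.

Matrices commute with $B$, so $F_y=BF_e=\{gy:g\in G\}$ for every $y$. The norm is basic, so each $g\in G$ is orthogonal. For $g,g'\in G$ we have $gg'e\sim g'e\sim e$ and $g^{-1}e\sim g(g^{-1}e)=e$. Hence $G$ is a group.
\end{proof}

\end{document}
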